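# Proof by Test Evaluation: The Strongest Completely Verifiable Logic of Total First-Order Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reasoning about recursive functions an SMT-based verifier can automate completely. We consider total first-order programs and quantifier-free verification conditions, over a background structure that includes the integers, names its elements, and has a decidable quantifier-free theory. A *verifier* must be sound, and must terminate when the hypotheses are satisfiable or SMT-inconsistent. A *logic* is a set of verification conditions that contains the basic calculations and is closed under cut and under reuse of a theorem for any implementation of the same equations.

We prove that among the logics that have a complete verifier there is a greatest one. Its verifier, *Proof by Test Evaluation*, runs the program on one input that satisfies the hypotheses and turns that run into one SMT query. Every logic that is not contained in the greatest one defeats all verifiers, even on a fixed program with no hypotheses. We also show that the completeness theorem stated for Proof by Logical Evaluation by Vazou et al. is false, that no sound terminating algorithm satisfies it, and that their algorithm is complete for the least logic.

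## 1 Introduction

An SMT-based verifier must choose which instances of the user's recursive definitions to give to the solver. It can unfold ever more deeply and risk running forever [Suter et al. 2011]. Or it can stop at a fixed depth and leave the user to guess whether a failed proof was wrong or merely long [Amin et al. 2014].

In their work on Refinement Reflection, Vazou et al. [2018] asked for something better: a class of proofs that the user can understand, and a sound, terminating algorithm that finds every proof in the class. They proposed *equational proofs* and the algorithm *Proof by Logical Evaluation* (PLE). PLE terminates when the hypotheses are *transparent*, that is, satisfied by some concrete input or refuted by the solver.

How large can such a class be? Earlier work gives decision procedures for special recursion schemes [Suter et al. 2010] and shows that first-order consequence is undecidable [Murali et al. 2023]. We locate the boundary for total first-order programs over a decidable background.

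Any finite set of true statements can be built into a verifier, so the question is only interesting for classes in which proofs compose. We call a class a *logic* if it contains the basic calculations, if lemmas can be chained, and if a theorem about a program can be reused for any code that provably satisfies the same equations (§3). A logic need not be finitely axiomatized or even enumerable. It may contain induction principles or facts about particular functions. We make three contributions.

**1. A Complete Verifier.** *Proof by Test Evaluation* (PTE) takes any one input that satisfies the hypotheses, replays the run symbolically, and gives the solver one implication for each call. We define a logic $\mathbb T$ by means of models with two worlds, and prove that PTE is complete for $\mathbb T$ on transparent hypotheses, whichever input it takes (§4).

**2. Optimality.** Our main theorem is that *a logic has a complete verifier if and only if it is contained in $\mathbb T$*. From a single statement outside $\mathbb T$, cut and reuse recover the congruence axiom for an arbitrary recursive function. A verifier for a logic with that axiom would separate two recursively inseparable sets (§5).

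**3. Consequences for Logical Evaluation.** No completely verifiable logic is closed under proof by cases, and no logic is completely verifiable without a condition such as transparency. With algebraic data types, the equational proofs of Vazou et al. have no complete verifier, so their completeness theorem cannot be saved by changing the algorithm. PLE is, however, complete for the least logic, and PTE proves everything that PLE proves (§6).

In this setting, then, one algorithm provides every completeness guarantee that any verifier can provide for any logic.

## 2 Overview

We illustrate the results on two functions.

```haskell
abs x | x >= 0 = x          sum n | n <= 0 = 0
      | x <  0 = -x               | n >  0 = n + sum (n-1)
```

### 2.1 Equational Proofs Are Too Strong

PLE unfolds a call when the current hypotheses entail one of its guards, and repeats until nothing changes. An equational proof is a chain of terms. Each step may unfold such calls in the current term, and then move to any term that the solver proves equal.

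Assume $x=1\lor x=-1$ and take the goal $\mathsf{abs}(x)=1$. Neither guard is entailed, so PLE fails. Yet this is an equational proof:

$$\mathsf{abs}(x)\;=\;\mathsf{abs}(x)+(\mathsf{abs}(1)-\mathsf{abs}(1))+(\mathsf{abs}(-1)-\mathsf{abs}(-1))\;=\;1 .$$

The first step is arithmetic. The second unfolds $\mathsf{abs}(1)$ and $\mathsf{abs}(-1)$, after which the solver splits on $x$ and uses congruence. This contradicts the Completeness theorem of Vazou et al. [2018, §6.2]. The failing step is their Congruence lemma, which says that every call in the new term is congruent to an old one.

**Rule vs. Axiom.** Congruence comes in two forms. The *rule* says that once $s=t$ has been proved, so has $f(s)=f(t)$. The *axiom* is the formula $s=t\Rightarrow f(s)=f(t)$, which can also be used inside a case split. The example needs the axiom. We will see that the rule can be automated completely and the axiom cannot.

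### 2.2 Proof by Test Evaluation

Assume $n\ge2$ and take the goal $\mathsf{sum}(n)=2n-1+\mathsf{sum}(n-2)$. The input $n=2$ satisfies the hypothesis. Running $\mathsf{sum}(n)$ on it selects three clauses, which we record symbolically:

$$\begin{aligned}
n>0&\Rightarrow \mathsf{sum}(n)=n+\mathsf{sum}(n-1)\\
n-1>0&\Rightarrow \mathsf{sum}(n-1)=(n-1)+\mathsf{sum}(n-1-1)\\
n-1-1\le0&\Rightarrow \mathsf{sum}(n-1-1)=0 .
\end{aligned}$$

These implications hold for every $n$, and the solver derives the goal from them. The test serves only to choose the instances.

If the solver fails, we hold two valuations: the test and the solver's counter-model. Side by side they form a model with two *worlds*, in which a function must obey a clause only when both worlds select it. For example, if $x$ is $1$ in the test and $-1$ in the counter-model, then $\mathsf{abs}(x)$ may be $-7$ in the counter-model. The logic $\mathbb T$ consists of the statements that have no such refutation. In particular, $\mathsf{abs}(x)\ge0$ is not in $\mathbb T$.

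### 2.3 Why Nothing Stronger Works

Suppose a logic proves $\mathsf{abs}(x)\ge0$. Let $r$ be any recursive function, and define

$$\begin{aligned}
\mathit{bad}&\;\equiv\; y=z\land r(y)\ne r(z)\\
\mathit{probe}(x)&\;\equiv\;\mathsf{ite}(\lnot\mathit{bad}\land x=1,\ z,\ y)\\
\theta(x)&\;\equiv\;\mathsf{ite}\big(\mathit{bad}\land x=-1\land r(\mathit{probe}(x))\ne r(y),\ -7,\ \mathsf{ite}(x\ge0,x,-x)\big).
\end{aligned}$$

The term $\theta$ provably satisfies both clauses of $\mathsf{abs}$. Under the hypothesis $x\ge0$, the conjunct $x=-1$ is false. Under $x<0$, the probe equals $y$, so the congruence rule refutes the last conjunct. The logic may therefore reuse its theorem and conclude $\theta(x)\ge0$.

Now substitute $\mathsf{ite}(\mathit{bad},-1,1)$ for $x$. The probe becomes provably equal to $z$, and $\theta(x)$ becomes provably equal to $\mathsf{ite}(\mathit{bad},-7,1)$. Hence the logic proves $\lnot\mathit{bad}$, which is the congruence axiom for $r$.

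In §5 we do this for an arbitrary statement outside $\mathbb T$, whose functions may be recursive and whose hypotheses may contain calls.

## 3 Programs, Logics and Verifiers

Proofs that are not given in the text are in the appendix.

### 3.1 Syntax and Semantics

**Background.** Fix a many-sorted structure $M$ with a computable signature, nonempty sorts and total operations. We assume throughout that:

- $M$ has the Booleans with their connectives, the integers with $+,-,\le$, and equality and a conditional $\mathsf{ite}$ at every sort;
- every element of $M$ is the value of a closed term, with which we identify it;
- validity of quantifier-free formulas in $M$ is decidable.

Linear integer arithmetic is an example. So is its extension by algebraic data types, where a selector applied to the wrong constructor returns a default value.

**Terms.** Terms are built from variables, operations of $M$, and *calls* $f(\bar t)$ to user-defined functions. A formula is a Boolean term. A term is *pure* if it has no calls. An equation between tuples abbreviates a conjunction.

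**Programs.** A program $\Psi$ defines finitely many functions. Each function $f$ has formal parameters $\bar x$ and finitely many *clauses* $g_i\Rightarrow b_i$ over $\bar x$. The guards $g_i$ are pure, and exactly one is true at each argument tuple. We write $e[\bar t]$ for the substitution of $\bar t$ for $\bar x$ in $e$.

Evaluation is eager. A call evaluates every subterm of the selected body, including both arms of an $\mathsf{ite}$, so all control flow is in the guards. A condition that contains calls can be passed as an argument to a helper function.

We require programs to be *total*: every call terminates. We write $f^M$ for the function computed by $f$, and $[\![t]\!]_\rho$ for the value of $t$ under a valuation $\rho$. We write $\mathrm{cost}(f,\bar c)$ for the number of calls executed in computing $f^M(\bar c)$, counting the first.

**Lemma 3.1 (Descent).** *If the guard $g_i$ of $f$ is true at $\bar c$ and $h(\bar s)$ is a call in $b_i$, then $\mathrm{cost}(h,[\![\bar s]\!]_{\bar c})<\mathrm{cost}(f,\bar c)$. The functions $f^M$ are the only functions on $M$ that satisfy all clauses.*

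**Sequents.** A verification condition, or *sequent*, has the form $\Psi;\Phi\vdash p$. Here $\Phi$ is a finite set of formulas and $p$ is a formula, all over $\Psi$. A *test* is a valuation under which every formula of $\Phi$ evaluates to true. The sequent is *true* if $p$ evaluates to true under every test.

**SMT Validity.** We write $\mathrm{SmtValid}(\Phi,p)$ if $\Phi$ entails $p$ in $M$ when the user-defined functions are uninterpreted.

An *opaque assignment* gives arbitrary values to variables and to calls, with no relation between syntactically different calls. Other terms are evaluated in $M$. We say that $\Phi$ *opaquely entails* $p$ if every opaque assignment that satisfies $\Phi$ satisfies $p$.

By the reduction of Ackermann [1954], $\mathrm{SmtValid}(\Phi,p)$ holds exactly when $p$ is opaquely entailed by $\Phi$ and the formulas $\bar s=\bar t\Rightarrow f(\bar s)=f(\bar t)$ for the calls occurring in $\Phi,p$. Both relations are therefore decidable.

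### 3.2 Logics

**Calculations.** The *calculations* are the sequents generated by four rules.

- **Smt.** $\Psi;\Phi\vdash p$ whenever $\Phi$ opaquely entails $p$.
- **Cong.** $\Psi;\ \bar s=\bar t\ \vdash\ f(\bar s)=f(\bar t)$.
- **Unfold.** $\Psi;\ g_i[\bar t]\ \vdash\ f(\bar t)=b_i[\bar t]$ for each clause of $f$.
- **Cut.** From $\Psi;\Delta\vdash p$, and $\Psi;\Phi\vdash q$ for all $q\in\Delta$, infer $\Psi;\Phi\vdash p$.

We write $\Psi;\Phi\Vdash p$ if the sequent is a calculation, and omit $\Psi$ when it is clear. A calculation may pass through arbitrary intermediate terms and formulas.

**Lemma 3.2 (Replacement).** *If $\Phi\Vdash\bar s=\bar t$, then $\Phi\Vdash e[\bar s]=e[\bar t]$ for every term $e$.*

**Implementations.** Let $\theta$ assign to each function $f$ of $\Psi$ a term $\theta_f$ over another program $\Psi'$, of the result sort of $f$. The term may contain the formal parameters of $f$. It may also contain *extra* variables, which are not formal parameters of any function of $\Psi$.

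The translation $t^\theta$ leaves variables and operations of $M$ alone, and replaces each call $f(\bar s)$ by $\theta_f[\bar s^\theta]$. We call $\theta$ an *implementation* of $\Psi$ in $\Psi'$ if, for every clause of every $f$,

$$\Psi';\ g_i\ \Vdash\ \theta_f=b_i^\theta .$$

**Definition 3.3 (Logic).** A *logic* is a set of sequents that contains the calculations and is closed under Cut and the following rule.

- **Reuse.** From $\Psi;\Phi\vdash p$ infer $\Psi';\Phi^\theta\gamma\vdash p^\theta\gamma$, for any implementation $\theta$ of $\Psi$ in $\Psi'$ and any substitution $\gamma$ of $\Psi'$-terms for variables.

Reuse says that a proof depends on a function only through its defining equations. It is the usual closure of theorems under theory interpretation [Farmer et al. 1992]. The set of all true sequents is a logic (Lemma 4.3). At the other extreme we have:

**Lemma 3.4 (Least Logic).** *The calculations form a logic.*

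### 3.3 Verifiers

Following Vazou et al., a sequent is *transparent* if it has a test or if $\mathrm{SmtValid}(\Phi,\mathit{false})$.

**Definition 3.5 (Verifier).** A *verifier* is an algorithm that accepts only true sequents and halts on all transparent ones. It is *complete* for a set $L$ of sequents if it accepts every transparent member of $L$.

Completeness is one-sided, as it is for PLE: a verifier may also accept true sequents outside $L$. Ruling out a complete verifier is therefore stronger than proving that membership in $L$ is undecidable.

## 4 Complete Verification: Proof by Test Evaluation

We define PTE (§4.1) and the logic $\mathbb T$ (§4.2), and then prove completeness (§4.3).

### 4.1 Algorithm

**Traces.** Let $\rho$ be a test of $\Psi;\Phi\vdash p$. A call $f(\bar t)$ *selects* the clause whose guard is true at $[\![\bar t]\!]_\rho$. Build a forest whose roots are the calls in $\Phi$ and $p$. If a node $f(\bar t)$ selects clause $i$, its children are the terms $h(\bar s)[\bar t]$ for the calls $h(\bar s)$ in $b_i$, and its *link* is

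$$g_i[\bar t]\ \Rightarrow\ f(\bar t)=b_i[\bar t].$$

The *trace* of $\rho$ is the set of calls in this forest, and $\mathrm{Links}(\rho)$ is the set of their links.

**Lemma 4.1 (Trace).** *If evaluating $\Phi$ and $p$ under $\rho$ executes $N$ calls, then the trace has at most $N$ elements. It contains every call that occurs in $\Phi$, $p$ or $\mathrm{Links}(\rho)$.*

**The Algorithm.** On input $\Psi;\Phi\vdash p$, PTE does the following.

1. If $\mathrm{SmtValid}(\Phi,\mathit{false})$, accept.
2. Obtain a test $\rho$, for instance by enumerating valuations and running $\Phi$.
3. Accept if $\mathrm{SmtValid}(\Phi\cup\mathrm{Links}(\rho),\,p)$, and reject otherwise.

None of our guarantees depends on which test is obtained.

**Theorem 4.2 (Soundness and Termination).** *PTE is a verifier.*

*Proof.* Every link is true under every valuation, so PTE accepts only true sequents. If the sequent is transparent and step 1 does not accept, a test exists. The enumeration finds one, because all elements are named and the program is total. Step 3 is a single decidable query, which is finite by Lemma 4.1. ∎

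### 4.2 The Two-World Logic

**Models.** Let $W$ be a set of *worlds* with a distinguished *real* world $*$. A $W$-*value* is a family $a=(a_w)_{w\in W}$ of elements of one sort. The operations of $M$ act on $W$-values pointwise. A $W$-*model* $A$ of $\Psi$ interprets each $f$ as a function $f^A$ on $W$-values such that:

- **(M1)** $f^A(\bar a)_*=f^M(\bar a_*)$;
- **(M2)** if $g_i$ is true at $\bar a_w$ for *all* $w\in W$, then $f^A(\bar a)=[\![b_i]\!]^A_{\bar a}$.

The function $f^A$ need not act pointwise. By (M1), every term has its ordinary value in the real world.

A formula *holds* under a valuation if it is true in all worlds. A sequent is *valid* in $A$ if $p$ holds under every valuation under which $\Phi$ holds.

**Lemma 4.3 (Models Give Logics).** *For every $W$, the sequents valid in all $W$-models of their program form a logic.*

For $W=\{*\}$ this is the logic of all true sequents.

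**Definition 4.4.** $\mathbb T$ is the logic of all $W$-models for $W=\{*,\circ\}$.

If a sequent is not in $\mathbb T$, it has a two-world counter-model in which $p$ is false at $\circ$. For if $p$ is false at $*$, we can copy the real valuation into both worlds and let each $f^M$ act pointwise.

**Tables.** A *table* $\tau$ is a partial interpretation of the functions on $W$-values with two properties. Each defined entry $f^\tau(\bar a)$ satisfies (M1). If $f^\tau(\bar a)$ is defined and $g_i$ is true at every $\bar a_w$, then $b_i$ can be evaluated at $\bar a$ using only entries of $\tau$, with result $f^\tau(\bar a)$.

**Lemma 4.5 (Extension).** *Every table extends to a model.*

The missing entries are filled in by recursion on their cost in the real world.

### 4.3 Completeness

The *tagged query* of a test $\rho$ is the query of step 3 with one change. The head of every call $f(\bar t)$ is replaced by a new uninterpreted symbol $f_{\bar c}$, where $\bar c=[\![\bar t]\!]_\rho$. The solver can then use congruence only between calls whose arguments agree in the test.

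**Theorem 4.6 (Every Test).** *A sequent is in $\mathbb T$ if and only if the tagged query of each of its tests is SMT-valid.*

A test and a counter-model of its tagged query together form a table, and so a two-world counter-model. Conversely, the real world of a two-world counter-model is a test whose tagged query fails in the other world.

**Theorem 4.7 (Completeness).** *PTE is complete for $\mathbb T$.*

*Proof.* Let a transparent sequent be in $\mathbb T$, and suppose PTE reaches step 3. The tagged query of its test is valid by Theorem 4.6. The query of step 3 is the special case in which all the symbols $f_{\bar c}$ denote the same function, so it is valid too. ∎

## 5 Optimality

We show that a logic not contained in $\mathbb T$ proves the congruence axiom (§5.1), and that this axiom defeats every verifier (§5.2).

### 5.1 Implementing a Counter-Model

Let $L$ be a logic that contains a sequent $\Psi;\Phi\vdash p$ outside $\mathbb T$. Fix a two-world model $A$ and a valuation $\nu$ under which $\Phi$ holds and $p$ is false at $\circ$. Let $r$ be any function of any program $\Psi_0$. We build an implementation of $\Psi$ that behaves like the world $\circ$ where congruence fails for $r$, and like the real world elsewhere.

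**Entries.** An *entry* is a pair $(f,\bar a)$ of a function of $\Psi$ and a tuple of two-world values. It is *enabled* if some guard of $f$ is true at both $\bar a_*$ and $\bar a_\circ$. Otherwise it is *stuck*. Let $R$ be the least set of entries such that:

- $(f,[\![\bar t]\!]^A_\nu)\in R$ for every call $f(\bar t)$ in $\Phi$ or $p$;
- if $(f,\bar a)\in R$ is enabled by $g_i$, then $(h,[\![\bar s]\!]^A_{\bar a})\in R$ for every call $h(\bar s)$ in $b_i$.

The second condition decreases $\mathrm{cost}(f,\bar a_*)$ by (M1) and Lemma 3.1, so $R$ is finite.

Let $K$ be the finite set of all pairs $(h,\bar c)$ such that $h$ is called at $\bar c$ in the ordinary evaluation of $f$ at $\bar a_*$, for some $(f,\bar a)\in R$. This includes $(f,\bar a_*)$ itself.

**Encoding the Worlds.** Take fresh tuples of variables $\bar y,\bar z$ of the argument sorts of $r$. For a two-world value $a$, put

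$$\mathit{bad}\ \equiv\ \bar y=\bar z\land r(\bar y)\ne r(\bar z),\qquad\qquad \langle a\rangle\ \equiv\ \mathsf{ite}(\mathit{bad},\,a_\circ,\,a_*).$$

**Recognizing Stuck Entries.** For each stuck $(f,\bar a)\in R$, with $\bar x$ the formal parameters of $f$, put

$$\begin{aligned}
\mathit{probe}_{\bar a}&\ \equiv\ \mathsf{ite}(\lnot\mathit{bad}\land\bar x=\bar a_*,\ \bar z,\ \bar y)\qquad\text{(componentwise)},\\
\mathit{fire}_{\bar a}&\ \equiv\ \mathit{bad}\land\bar x=\bar a_\circ\land r(\mathit{probe}_{\bar a})\ne r(\bar y).
\end{aligned}$$

Informally, the last conjunct lets the case $\mathit{bad}$ observe which value $\bar x$ has in the case $\lnot\mathit{bad}$.

**The Implementation.** For each $f$ of $\Psi$ take a new symbol $\hat f$. Let $\theta_f$ be the nested conditional that returns the first applicable line of

$$\theta_f\ \equiv\ \begin{cases}
f^M(\bar c)&\text{if }\lnot\mathit{bad}\land\bar x=\bar c,\ \text{ for }(f,\bar c)\in K&\text{(a)}\\
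f^A(\bar a)_\circ&\text{if }\mathit{fire}_{\bar a},\ \text{ for stuck }(f,\bar a)\in R&\text{(b)}\\
\hat f(\bar x,\bar y,\bar z)&\text{otherwise.}&\text{(c)}
\end{cases}$$

The results in (a) and (b) are closed pure terms. Let $\Psi_1$ extend $\Psi_0$ with the functions $\hat f(\bar x,\bar y,\bar z)$, where $\hat f$ has a clause $g_i\Rightarrow b_i^\theta$ for each clause $g_i\Rightarrow b_i$ of $f$. The calculations below are over $\Psi_1$.

**Lemma 5.1 (Totality).** *$\Psi_1$ is total.*

In an actual run $\mathit{bad}$ is false, so $\hat f$ follows the recursion of $f$.

**Lemma 5.2 (Implementation).** *If $\Gamma\Vdash g_i[\bar t]$ for a guard $g_i$ of $f$, then $\Gamma\Vdash\theta_f[\bar t]=b_i^\theta[\bar t]$. In particular, $\theta$ is an implementation of $\Psi$ in $\Psi_1$.*

A provable guard excludes one of the two components of each stuck entry, and either exclusion switches off line (b).

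**Lemma 5.3 (Replay).** *Let $\gamma$ replace each variable $x$ of $\Phi,p$ by $\langle\nu(x)\rangle$. Then $\emptyset\Vdash e^\theta\gamma=\langle[\![e]\!]^A_\nu\rangle$ for every $e\in\Phi\cup\{p\}$.*

Enabled entries are handled by Lemma 5.2, and stuck entries by lines (a) and (b).

**Theorem 5.4 (Collapse).** *Let $L$ be a logic not contained in $\mathbb T$, and let $r$ be a function of a program $\Psi_0$. There is a program $\Psi_1\supseteq\Psi_0$ such that, for all $\bar s$ and $\bar t$, the logic $L$ contains*

$$\Psi_1;\ \emptyset\ \vdash\ \bar s=\bar t\Rightarrow r(\bar s)=r(\bar t).$$

*Proof.* By Lemmas 5.1 and 5.2 and Reuse, $L$ contains $\Psi_1;\Phi^\theta\gamma\vdash p^\theta\gamma$. Each hypothesis in $\Phi$ is true in both worlds, so by Lemma 5.3 its translation has a calculation from no hypotheses. By Cut, $L$ contains $\Psi_1;\emptyset\vdash p^\theta\gamma$.

The goal $p$ is false at $\circ$, so Lemma 5.3 also gives $\emptyset\Vdash p^\theta\gamma\Rightarrow\lnot\mathit{bad}$. By Smt and Cut, $L$ contains $\Psi_1;\emptyset\vdash\lnot\mathit{bad}$. This is equivalent to the required formula for $\bar y,\bar z$.

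Finally, the identity translation is an implementation of $\Psi_1$ in itself, by Unfold. So Reuse lets us substitute $\bar s,\bar t$ for $\bar y,\bar z$. ∎

### 5.2 Congruence Defeats Every Verifier

**A Counter Machine.** There are disjoint recursively enumerable sets of natural numbers such that no decidable set contains the first and avoids the second [Kleene 1952]. Counter machines compute all partial recursive functions [Minsky 1967]. So we can fix a deterministic counter machine whose accepted and rejected inputs are not separated by any decidable set.

A configuration is a tuple $\bar k$ of integers whose first component $q$ is the state. Each transition $\ell$ has a pure condition $\mathit{on}_\ell(\bar k)$ and a tuple of linear terms $\mathit{next}_\ell(\bar k)$. The conditions are mutually exclusive, and all are false in the halting states $\mathit{acc}$ and $\mathit{rej}$.

**Fuel.** We simulate the machine for $n$ steps. The main theorem uses integer fuel, and §6 uses Peano numbers.

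| | $\mathit{zero}(n)$ | $\mathit{dec}(n)$ | $\mathit{lo}(n)$ | $\mathit{hi}(n)$ |
|---|---|---|---|---|
| Integers | $n\le0$ | $n-1$ | $\mathsf{ite}(n\le0,n,0)$ | $\mathsf{ite}(n\le0,1,n)$ |
| Peano | $\mathsf{isZ}(n)$ | $\mathsf{pred}(n)$ | $\mathsf Z$ | $\mathsf S(\mathsf{pred}(n))$ |

In both cases the following formulas are valid:

$$\mathit{zero}(\mathit{lo}(n)),\qquad\lnot\mathit{zero}(\mathit{hi}(n)),\qquad n=\mathit{lo}(n)\lor n=\mathit{hi}(n).\tag{1}$$

Let $\Psi_{\mathsf{run}}$ define $\mathsf{run}(n,\bar k)$ by the clauses

$$\begin{aligned}
q=\mathit{rej}&\ \Rightarrow\ 1\\
\lnot\mathit{zero}(n)\land\mathit{on}_\ell(\bar k)&\ \Rightarrow\ \mathsf{run}(\mathit{dec}(n),\mathit{next}_\ell(\bar k))\qquad\text{for each }\ell\\
\text{otherwise}&\ \Rightarrow\ 0 .
\end{aligned}$$

It is total because the fuel decreases. Let $G_m$ be the formula $\mathsf{run}(n,\bar c_0)=0$, where $n$ is a variable and $\bar c_0$ is the initial configuration for input $m$.

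**Lemma 5.5 (Simulation).** *If $m$ is rejected, then $G_m$ is false for some $n$. If $m$ is accepted, there is a finite set $J$ of calls, each with a valid guard, whose unfolded equations $E$ satisfy $\mathrm{SmtValid}(E,G_m)$. With Peano fuel, the calls in $J$ contain no $\mathsf{ite}$.*

**Theorem 5.6 (Optimality).** *Let $M$ be as in §3.1. For every logic $L$, the following are equivalent.*

1. *$L\subseteq\mathbb T$.*
2. *PTE is complete for $L$.*
3. *Some verifier is complete for $L$.*
4. *For every program $\Psi$ there is a decidable set of formulas, each true under all valuations, that contains every $p$ such that $\Psi;\emptyset\vdash p$ is in $L$.*

*In particular, $\mathbb T$ is the greatest logic that has a complete verifier.*

*Proof.* Theorem 4.7 gives (1)⇒(2), and Theorem 4.2 gives (2)⇒(3). Sequents without hypotheses are transparent, which gives (3)⇒(4).

Suppose that (1) fails. Apply Theorem 5.4 to $\mathsf{run}$, with integer fuel, to obtain $\Psi_1\supseteq\Psi_{\mathsf{run}}$. Let $m$ be accepted and take $E$ from Lemma 5.5. Each equation of $E$ has a calculation from no hypotheses. By Ackermann's reduction, $E$ and finitely many congruence axioms for $\mathsf{run}$ opaquely entail $G_m$. Those axioms are in $L$, so by Cut $\Psi_1;\emptyset\vdash G_m$ is in $L$.

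If $m$ is rejected, then $G_m$ is false for some $n$. A set as in (4) for $\Psi_1$ would therefore separate the accepted inputs from the rejected ones. So (4) fails. ∎

## 6 Consequences

**Case Splits.** Refinement Reflection asks the user to write the case splits and inductive calls. No logic with a complete verifier can take over the former.

**Corollary 6.1 (Cases).** *A logic has no complete verifier if it satisfies any one of the following.*

1. *It proves $\mathsf{abs}(x)\ge0$ from no hypotheses, for the two-clause definition of §2.*
2. *It infers $\Phi\vdash p$ from $\Phi,q\vdash p$ and $\Phi,\lnot q\vdash p$.*
3. *It infers $\Phi\vdash q\Rightarrow p$ from $\Phi,q\vdash p$.*

*Proof.* Write two-world values as pairs $(a_*,a_\circ)$. The single entry $\mathsf{abs}^\tau((1,-1))=(1,-7)$ is a table. By Lemma 4.5 the sequent in (1) is outside $\mathbb T$, and Theorem 5.6 applies. Its two cases are calculations, so (2) implies (1). Finally, (3) implies (2) by Smt and Cut. ∎

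A tool can of course prove this one goal, say by inlining $\mathsf{abs}$. What it cannot do is find every proof that follows from the goal by cut and reuse.

**Equational Proofs.** We recall the definition of Vazou et al. [2018, §6.2]. Let $U(\Delta)$ add to $\Delta$ the equation $f(\bar t)=b_i[\bar t]$ for each call $f(\bar t)$ in $\Delta$ with $\mathrm{SmtValid}(\Delta,g_i[\bar t])$. Let $v$ be a fresh variable. The relation $\twoheadrightarrow$ on conditional-free terms is generated by $t\twoheadrightarrow t$ and the rule

$$\text{if }t\twoheadrightarrow t''\text{ and }\mathrm{SmtValid}\big(U(\Phi\cup\{v=t''\}),\,v=t'\big)\text{, then }t\twoheadrightarrow t'.$$

The equation $t_1=t_2$ has an *equational proof* if $t_1\twoheadrightarrow t_1'$ and $t_2\twoheadrightarrow t_2'$ with $\mathrm{SmtValid}(\Phi,t_1'=t_2')$. The next result does not use Reuse.

**Theorem 6.2 (Equational Proofs).** *Let the background contain the data type of Peano numbers. No verifier accepts every equation that has an equational proof, even for the structurally recursive program $\Psi_{\mathsf{run}}$ and $\Phi=\emptyset$.*

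*Proof.* Use Peano fuel. Let $m$ be accepted, take $J$ and $E$ from Lemma 5.5, and put $t=\mathsf{run}(n,\bar c_0)$. Arithmetic gives $t\twoheadrightarrow t+\sum_{u\in J}(u-u)$. Applying $U$ to this term adds $E$, so a second step gives $t\twoheadrightarrow0$. Thus $G_m$ has an equational proof when $m$ is accepted, and is false when $m$ is rejected. A verifier as described would separate the two sets. ∎

**PTE vs. PLE.** PLE starts from $\Delta=\Phi$. In each round it adds $f(\bar t)=b_i[\bar t]$ for every call in $\Delta$ or $p$ with $\mathrm{SmtValid}(\Delta,g_i[\bar t])$. It accepts when $\mathrm{SmtValid}(\Delta,p)$, and rejects if it reaches a fixpoint first. (We let the calls of the goal take part in every round, not only the first.) PLE does have a completeness theorem, for proofs that use congruence only as a rule.

**Theorem 6.3 (PLE).** *Consider sequents that have a test. PLE accepts every calculation. PTE, with any test, accepts everything that PLE accepts. Some member of $\mathbb T$ without hypotheses is rejected by PLE.*

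**Transparency.** Finally, termination cannot be required on all inputs, even for the least logic.

**Theorem 6.4 (Transparency).** *No algorithm halts on all sequents, accepts only true ones, and accepts every calculation.*

## 7 Related Work

**Logical Evaluation.** The question we answer, the guarded form of definitions, and transparency are due to Vazou et al. [2018]. So is the idea that a concrete run bounds symbolic unfolding, which they use to prove that PLE terminates. PTE executes that run, and Lemma 4.5 uses it to build models. Our counterexample concerns their completeness theorem only. REST adds terminating rewriting with lemmas to PLE, with a relative completeness guarantee for rewriting [Grannan et al. 2022]. PLEX extends PLE with $\beta$, $\eta$ and dependent pattern matching, and is proved sound and terminating [Ferrarini et al. 2026]. Our results do not cover its higher-order features.

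**Unfolding Recursive Definitions.** Leon and Imandra unroll definitions incrementally to find proofs and counterexamples [Suter et al. 2011; Passmore et al. 2020]. Decision procedures are known for certain catamorphisms [Suter et al. 2010] and for local theory extensions [Sofronie-Stokkermans 2005]. Extending a partial model to a total one, as in Lemma 4.5, is the standard way to prove locality. The closest negative result is that of Murali et al. [2023], who study unfolding as a semi-decision procedure for first-order consequence and prove that problem undecidable. Theorem 5.6 concerns all logics at once, also excludes verifiers that prove more than the logic does, and comes with a matching algorithm.

**Proofs from Tests.** Replaying a concrete run symbolically is the basis of concolic testing [Godefroid et al. 2005]. Tests have also been used to guide abstraction and refinement [Yorsh et al. 2006; Beckman et al. 2008]. We claim no novelty for that mechanism. Our contribution is to identify the logic for which an arbitrary single test suffices, and to prove it optimal.

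**Congruence and Computation.** Zombie gives up automatic $\beta$-reduction in exchange for congruence closure [Sjöberg and Weirich 2015]. The Calculus of Congruent Inductive Constructions restricts conversion under recursors [Blanqui et al. 2008]. The difference between congruence as a rule and as an axiom parallels the weak extensionality of Spector [1962], for which the deduction theorem also fails [Kohlenbach 2001].

**Maximal Logics.** Theorem 5.6 has the form of the theorem of Lindström [1969], which characterizes first-order logic as the strongest logic with certain properties. Our models use the preservation of Horn conditions under products [McKinsey 1943]. Encoding a finite counter-model by a substitution is in the spirit of the characteristic formulas of Jankov [1963]. Here the substitution must also be a total program that provably satisfies the original recursive equations.

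## 8 Conclusions and Future Work

For total first-order programs over the backgrounds of §3.1, complete verification has an exact limit. A logic has a complete verifier precisely when it is valid in two-world models, and then one test supplies all the unfoldings that are needed.

The theorem concerns guarantees for classes closed under cut and reuse. It does not limit what heuristics can prove on particular goals, or what is possible for restricted families of programs. We have not implemented PTE, and finding a test may be expensive. It would be interesting to measure that cost, to find a proof system for $\mathbb T$ on sequents with a test, and to learn whether a greatest logic still exists when equality under binders is added.

## A Proofs for §3

**Proof of Lemma 3.1.** Evaluating $f$ at $\bar c$ executes every call in $b_i$, which gives the inequality.

Suppose functions $f'$ satisfy all clauses. We show $f'(\bar c)=f^M(\bar c)$ by induction on $\mathrm{cost}(f,\bar c)$. By an inner induction on terms, each subterm of the selected body has the same value under both interpretations. At a call, the arguments agree by the inner hypothesis, and the results agree by the outer one. ∎

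**Proof of Lemma 3.2.** Use induction on $e$, with Smt for variables and operations of $M$, Cong for calls, and Cut to combine the steps. ∎

**Proof of Lemma 3.4.** We must show closure under Reuse. Both $t\mapsto t\gamma$ and $t\mapsto t^\theta$ commute with the operations of $M$. An opaque assignment therefore pulls back along either map: give each variable and call the value of its image. So both maps preserve Smt, and they clearly preserve Cut.

Substitution maps instances of Cong and Unfold to instances of the same rules. Hence calculations are closed under substitution.

Translation maps Cong to an instance of Lemma 3.2. It maps Unfold to $g_i[\bar t^\theta]\vdash\theta_f[\bar t^\theta]=b_i^\theta[\bar t^\theta]$, since extra variables are not formal parameters. This is a substitution instance of the calculation required of an implementation. ∎

## B Proofs for §4

**Proof of Lemma 4.1.** Replacing arguments by their values under $\rho$ maps distinct nodes of the forest to distinct executions of calls. This gives the bound.

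A call in $b_i[\bar t]$ either occurs in $\bar t$ or is a child of $f(\bar t)$. By induction on depth, the trace therefore contains every call that occurs inside one of its members. A call in the link of $f(\bar t)$ occurs in $f(\bar t)$ or is one of its children, so it is in the trace too. ∎

**Proof of Lemma 4.3.** Fix a model and a valuation. In each world, the values of the variables and calls form an opaque assignment, so Smt is valid. If $\bar s=\bar t$ holds, the two tuples denote the same $W$-values, so Cong is valid. Unfold is valid by (M2), and Cut preserves validity. Hence calculations are valid in all models, for every $W$.

For Reuse, let $\Psi;\Phi\vdash p$ be valid in all $W$-models. Let $A$ be a $W$-model of $\Psi'$ in which $\Phi^\theta\gamma$ holds under $\nu$. Put $\mu(x)=[\![x\gamma]\!]^A_\nu$, and interpret the functions of $\Psi$ by

$$f^{A'}(\bar a)=[\![\theta_f]\!]^A_{\mu[\bar x\mapsto\bar a]}.$$

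By induction on $t$, for every $\mu'$ that agrees with $\mu$ on the extra variables,

$$[\![t]\!]^{A'}_{\mu'}=[\![t^\theta]\!]^A_{\mu'}.\tag{2}$$

We check that $A'$ is a model.

*(M2).* Let $g_i$ be true at every $\bar a_w$, and take $\mu'=\mu[\bar x\mapsto\bar a]$. The calculation $g_i\Vdash\theta_f=b_i^\theta$ is valid in $A$. With (2), this gives $f^{A'}(\bar a)=[\![b_i]\!]^{A'}_{\bar a}$.

*(M1).* The real component of $f^{A'}(\bar a)$ is $f'(\bar a_*)$, where $f'(\bar c)=[\![\theta_f]\!]_{\mu_*[\bar x\mapsto\bar c]}$. The preceding argument, applied to the one-world model of $\Psi'$, shows that the functions $f'$ satisfy all clauses of $\Psi$. So $f'=f^M$ by Lemma 3.1.

By (2), $\Phi$ holds in $A'$ under $\mu$. Hence so does $p$, and by (2) again $p^\theta\gamma$ holds in $A$ under $\nu$. ∎

**Proof of Lemma 4.5.** We define $f^A(\bar a)$, and verify (M1) for it, by recursion on $\mathrm{cost}(f,\bar a_*)$.

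- If $f^\tau(\bar a)$ is defined, use that value.
- Otherwise, if some guard $g_i$ is true at every $\bar a_w$, use $[\![b_i]\!]^A_{\bar a}$. This guard is the one selected by $\bar a_*$. By induction on the subterms of $b_i$, each has its ordinary value in the real world, and so by Lemma 3.1 each call needs only an entry of smaller cost. The real component of the result is $f^M(\bar a_*)$.
- Otherwise, apply $f^M$ pointwise.

Condition (M2) holds in the first case because $\tau$ is a table and $A$ extends it. It holds in the second case by definition, and is vacuous in the third. ∎

**Proof of Theorem 4.6.** *Suppose the tagged query of a test $\rho$ has a counter-model.* For a term $t$ of the query, let $|t|$ be the pair of $[\![t]\!]_\rho$ and the value of the tagged $t$ in the counter-model. For each call $f(\bar t)$ in the trace put

$$f^\tau(|\bar t|)=|f(\bar t)|.$$

This is well defined. If $|\bar s|=|\bar t|$, then $f(\bar s)$ and $f(\bar t)$ have the same real value and the same tag, and their arguments agree in the counter-model.

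Condition (M1) is immediate. Suppose $g_i$ is true at both components of $|\bar t|$. Then $f(\bar t)$ selects clause $i$. Its link is true in both worlds, so $|f(\bar t)|=|b_i[\bar t]|$. The children of $f(\bar t)$ are in the trace, so $b_i$ evaluates in $\tau$ at $|\bar t|$ to this value. Thus $\tau$ is a table.

Extend $\tau$ to a model by Lemma 4.5. Under the valuation $x\mapsto|x|$, each subterm $t$ of $\Phi,p$ has the value $|t|$. So $\Phi$ holds and $p$ is false at $\circ$, and the sequent is not in $\mathbb T$.

*Conversely, suppose $\Phi$ holds in a two-world model $A$ under $\nu$, and $p$ is false at $\circ$.* By (M1), $\rho=\nu_*$ is a test. Interpret $f_{\bar c}(\bar d)$ as $f^A(\bar a)_\circ$, where $\bar a_*=\bar c$ and $\bar a_\circ=\bar d$, and use the valuation $\nu_\circ$. By induction, each tagged term $t$ has the value $([\![t]\!]^A_\nu)_\circ$. So the tagged $\Phi$ is true and the tagged $p$ is false.

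The guard of each link is true at $*$, because it was selected by $\rho$. If it is also true at $\circ$, then (M2) gives the link's equation. So all tagged links are true, and the tagged query is not valid. ∎

## C Proofs for §5

**Proof of Lemma 5.1.** The functions of $\Psi_0$ are unchanged, and $\mathit{bad}$ always evaluates to false. We show by induction on $\mathrm{cost}(f,\bar c)$ that both $\hat f(\bar x,\bar y,\bar z)$ and $\theta_f$ terminate with value $f^M(\bar c)$ when $\bar x=\bar c$, whatever the values of $\bar y,\bar z$.

Let $\bar c$ select clause $i$. By an inner induction on the subterms $e$ of $b_i$, the term $e^\theta$ evaluates to $[\![e]\!]_{\bar c}$. Indeed, for $e=h(\bar s)$ the arguments $\bar s^\theta$ evaluate to $[\![\bar s]\!]_{\bar c}$, and the outer hypothesis applies to $\theta_h$ by Lemma 3.1. So $\hat f$ returns $f^M(\bar c)$.

Evaluating $\theta_f$ makes this one call to $\hat f$ and some calls to $r$, so it terminates. Line (b) never applies, and lines (a) and (c) both give $f^M(\bar c)$. ∎

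**Proof of Lemma 5.2.** Assume $\Gamma\Vdash g_i[\bar t]$. We first show that

$$\Gamma\Vdash\lnot\mathit{fire}_{\bar a}[\bar t]\qquad\text{for every stuck }(f,\bar a)\in R.\tag{3}$$

Since the entry is stuck, $g_i$ is false at $\bar a_\circ$ or at $\bar a_*$.

- *False at $\bar a_\circ$.* As $g_i$ is pure, $g_i[\bar t]$ opaquely entails $\bar t\ne\bar a_\circ$. This refutes the second conjunct of $\mathit{fire}_{\bar a}[\bar t]$.
- *False at $\bar a_*$.* Now $g_i[\bar t]$ opaquely entails $\bar t\ne\bar a_*$, and hence $\mathit{probe}_{\bar a}[\bar t]=\bar y$. By Cong, $\Gamma\Vdash r(\mathit{probe}_{\bar a}[\bar t])=r(\bar y)$. This refutes the third conjunct.

Next, Unfold gives

$$\Gamma\Vdash\hat f(\bar t,\bar y,\bar z)=b_i^\theta[\bar t].\tag{4}$$

It remains to show that $g_i[\bar t]$ and the conclusions of (3) and (4) opaquely entail $\theta_f[\bar t]=b_i^\theta[\bar t]$. Take an opaque assignment that satisfies them. If no instance of line (a) applies, then (3) forces line (c), and (4) gives the equation.

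Otherwise $\mathit{bad}$ is false, $\bar t$ has a value $\bar c$ with $(f,\bar c)\in K$, and $g_i$ is true at $\bar c$. We claim that $e^\theta[\bar t]$ has the value $[\![e]\!]_{\bar c}$ for every subterm $e$ of $b_i$. Variables and operations of $M$ are immediate. For $e=h(\bar s)$, the term $e^\theta[\bar t]$ is $\theta_h$ at the arguments $\bar s^\theta[\bar t]$. By induction these have the value $\bar d=[\![\bar s]\!]_{\bar c}$. By the definition of $K$ we have $(h,\bar d)\in K$, so line (a) of $\theta_h$ gives $h^M(\bar d)$. This proves the claim, so both sides of the equation have the value $f^M(\bar c)$.

Taking $\Gamma=\{g_i\}$ and $\bar t=\bar x$ shows that $\theta$ is an implementation. ∎

**Proof of Lemma 5.3.** Call an entry $(f,\bar a)$ *replayed* if

$$\emptyset\Vdash\theta_f[\langle\bar a\rangle]=\langle f^A(\bar a)\rangle .$$

Let $e$ be a term over $\Psi$ without $\bar y,\bar z$, and let $\mu$ be a two-world valuation of its variables. Write $e^\theta\langle\mu\rangle$ for $e^\theta$ with each such variable $x$ replaced by $\langle\mu(x)\rangle$. We use the following fact.

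> (†) If $(h,[\![\bar s]\!]^A_\mu)$ is replayed for every call $h(\bar s)$ in $e$, then $\emptyset\Vdash e^\theta\langle\mu\rangle=\langle[\![e]\!]^A_\mu\rangle$.

It follows by induction on $e$. Variables are immediate. For an operation $o$ of $M$, the equation $o(\langle\bar a\rangle)=\langle o(\bar a)\rangle$ is opaquely valid, by cases on $\mathit{bad}$. For a call, rewrite the arguments by the induction hypothesis and Lemma 3.2, and then use the assumption.

We now show that every $(f,\bar a)\in R$ is replayed, by induction on $\mathrm{cost}(f,\bar a_*)$.

*Case: the entry is enabled by $g_i$.* Then $g_i[\langle\bar a\rangle]$ is opaquely valid. Lemma 5.2 gives $\emptyset\Vdash\theta_f[\langle\bar a\rangle]=b_i^\theta[\langle\bar a\rangle]$. The entries for the calls in $b_i$ are in $R$ and have smaller cost. By (†), the right side is provably equal to $\langle[\![b_i]\!]^A_{\bar a}\rangle$. By (M2), this is $\langle f^A(\bar a)\rangle$.

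*Case: the entry is stuck.* Consider $\mathit{fire}_{\bar a'}[\langle\bar a\rangle]$ for each stuck $(f,\bar a')\in R$.

- If $\bar a'_\circ\ne\bar a_\circ$, its first two conjuncts are opaquely contradictory.
- If $\bar a'_*\ne\bar a_*$, the condition $\lnot\mathit{bad}\land\langle\bar a\rangle=\bar a'_*$ is opaquely false. So the probe equals $\bar y$, and Cong refutes the third conjunct.
- If $\bar a'=\bar a$, that condition is equivalent to $\lnot\mathit{bad}$. Since $\mathit{bad}$ implies $\bar y=\bar z$, the probe equals $\bar z$ under every opaque assignment. Cong gives $r(\mathit{probe}_{\bar a}[\langle\bar a\rangle])=r(\bar z)$. Since $\mathit{bad}$ also implies $r(\bar z)\ne r(\bar y)$ and $\langle\bar a\rangle=\bar a_\circ$, we obtain $\emptyset\Vdash\mathit{fire}_{\bar a}[\langle\bar a\rangle]\Leftrightarrow\mathit{bad}$.

These facts opaquely entail the required equation. If $\mathit{bad}$ is true, line (a) does not apply, and line (b) applies for $\bar a$ alone and gives $f^A(\bar a)_\circ$. If $\mathit{bad}$ is false, line (a) applies for $(f,\bar a_*)\in K$ and gives $f^M(\bar a_*)$, which is $f^A(\bar a)_*$ by (M1).

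The lemma is now (†) for $\mu=\nu$. ∎

**Proof of Lemma 5.5.** If the machine rejects $m$ after $T$ steps, then $\mathsf{run}(n,\bar c_0)=1$ when the fuel $n$ is $T$.

Suppose it accepts along $\bar c_0,\dots,\bar c_T$, using transition $\ell_j$ at time $j$. Put $n_0=n$ and $n_{j+1}=\mathit{dec}(n_j)$. Let $E$ consist of the following equations, and let $J$ be the set of their left sides:

$$\begin{aligned}
\mathsf{run}(\mathit{lo}(n_j),\bar c_j)&=0&&(j<T),\\
\mathsf{run}(\mathit{hi}(n_j),\bar c_j)&=\mathsf{run}(\mathit{dec}(\mathit{hi}(n_j)),\mathit{next}_{\ell_j}(\bar c_j))&&(j<T),\\
\mathsf{run}(n_T,\bar c_T)&=0 .
\end{aligned}$$

Each is the unfolding of a clause with a valid guard. For the first two this follows from (1). For the last it holds because the state of $\bar c_T$ is $\mathit{acc}$.

Take any value of $n$ and any interpretation of $\mathsf{run}$ that satisfy $E$. We show $\mathsf{run}(n_j,\bar c_j)=0$ by downward induction on $j$. For $j=T$ this is the last equation. For $j<T$, formula (1) gives two cases. If $n_j=\mathit{lo}(n_j)$, use the first equation. If $n_j=\mathit{hi}(n_j)$, the second gives $\mathsf{run}(n_j,\bar c_j)=\mathsf{run}(n_{j+1},\bar c_{j+1})=0$. The case $j=0$ is $G_m$. ∎

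## D Proofs for §6

**Proof of Theorem 6.3.** Fix a test $\rho$.

*PLE is subsumed by PTE.* We show by induction that every equation added by PLE is the consequent of a link of $\rho$, and is SMT-entailed by $\Phi\cup\mathrm{Links}(\rho)$. Assume this for the equations added so far. Then $\Delta$ is true under $\rho$, and by Lemma 4.1 all calls of $\Delta$ and $p$ are in the trace. A guard entailed by $\Delta$ is true under $\rho$, so it is the selected guard. The new equation therefore follows from $\Delta$ and its link.

Since there are finitely many links, PLE terminates. If it accepts, then the query of PTE is valid.

*PLE accepts calculations.* Suppose PLE rejects at the fixpoint $\Delta$. Let $W$ be the set of all pairs of a valuation and an interpretation of the function symbols that satisfy $\Delta$. Let $*$ be the pair of $\rho$ and the functions $f^M$. Write $|t|$ for the family of values of $t$ in these worlds, and put $f^\tau(|\bar t|)=|f(\bar t)|$ for the calls in $\Delta$ and $p$.

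This is well defined because each world interprets $f$ as a function, and it satisfies (M1). If $g_i[\bar t]$ is true in all worlds, then $\mathrm{SmtValid}(\Delta,g_i[\bar t])$. So the equation $f(\bar t)=b_i[\bar t]$ is in $\Delta$, and all its calls have entries. Thus $\tau$ is a table.

In a model that extends $\tau$, under the valuation $x\mapsto|x|$, the hypotheses $\Phi$ hold and $p$ fails in some world. By Lemma 4.3 the sequent is not a calculation.

*PLE is not complete for $\mathbb T$.* Take no hypotheses and the goal

$$x=0\ \Rightarrow\ \big(\mathsf{abs}(x)=0\lor\mathsf{abs}(-x)=0\big).$$

No guard is valid, so PLE rejects. Every test satisfies $x\ge0$ or $-x\ge0$. Its links therefore include $x\ge0\Rightarrow\mathsf{abs}(x)=x$ or $-x\ge0\Rightarrow\mathsf{abs}(-x)=-x$. Either one opaquely entails the goal, so every tagged query is valid. By Theorem 4.6 the sequent is in $\mathbb T$. ∎

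**Proof of Theorem 6.4.** With the machine of §5.2 and integer fuel, define two Boolean functions:

$$\begin{array}{llcl}
\mathsf{go}(n,\bar k): & q=\mathit{rej}&\Rightarrow&\mathit{true}\\
& q\ne\mathit{rej}&\Rightarrow& n>0\land\mathsf{step}(n,\bar k)\\[3pt]
\mathsf{step}(n,\bar k): & n>0\land\mathit{on}_\ell(\bar k)&\Rightarrow&\mathsf{go}(n-1,\mathit{next}_\ell(\bar k))\quad\text{for each }\ell\\
&\text{otherwise}&\Rightarrow&\mathit{false}.
\end{array}$$

The program is total, because every cycle of calls decreases a positive $n$. Consider the sequent $\mathsf{go}(n,\bar c_0)\vdash\mathit{false}$, where $\bar c_0$ is the initial configuration for input $m$.

If $m$ is rejected after $T$ steps, then $n=T$ is a test, so the sequent is false.

If $m$ is accepted along $\bar c_0,\dots,\bar c_T$, the sequent is a calculation. Suppose we have derived $\mathsf{go}(n-j,\bar c_j)$. Unfold gives $n-j>0$ and $\mathsf{step}(n-j,\bar c_j)$. If $j<T$, the guard of the next transition is now derivable, and Unfold and Cong give $\mathsf{go}(n-(j+1),\bar c_{j+1})$. If $j=T$, no transition applies, and Unfold gives $\mathit{false}$.

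An algorithm as in the statement would therefore separate the accepted inputs from the rejected ones. ∎
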